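# Dempster's Rule without Specialization Matrices: Order Independence Forces Linearity.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Klawonn and Smets derived Dempster's rule of combination from order independence, assuming that evidence acts on beliefs through a specialization matrix. We show that the matrix can itself be derived. The unnormalized Dempster rule is the only associative rule that extends conditioning, is invariant under refinement of the frame, and is continuous in each argument on a two-element frame. Linearity, specialization, commutativity and the independence of the sources all follow. None of the four requirements can be dropped, and the result fails if the size of the frames is bounded. A characterization by minimal commitment and one of the normalized rule are also given.

## 1. INTRODUCTION.

Dempster's rule multiplies the masses provided by two sources and assigns each product to an intersection. For independent random sources the reason is clear. The transferable belief model (TBM) postulates no such sources, so it needs another reason.

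Klawonn and Smets (1992) proposed that beliefs should not depend on the order in which evidence arrives. They represented each piece of evidence by a specialization matrix, and proved that the matrices commuting with all conditionings are exactly those of Dempster's rule.

The matrix is a strong hypothesis. It says that the updated belief is the average, weighted by the prior masses, of the updates of the separate focal sets. This is the law of total probability, applied to masses that were not supposed to be probabilities. It also excludes all nonlinear rules from the start. To know whether order independence explains Dempster's rule, one must let evidence act by arbitrary functions.

We prove that it does, provided that the result is not changed by splitting an alternative into cases that no source distinguishes, and does not jump when the masses vary. No form is prescribed for the rule.

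Section 2 fixes the notation. Section 3 states the requirements and the main theorem, and compares them with earlier work. The proof occupies sections 4 to 7 and goes as follows.

Refinement lets us realize all applications of the rule on one probability space, where the two sources turn out to be independent. Covariances on this space are power series with non-negative coefficients, and associativity makes them almost linear for nearly vacuous evidence. A certain count then has vanishing variance, so the rates at which such evidence removes and restores an alternative are **integers**. By continuity the rates are constant, and integrating them gives Dempster's rule.

Section 8 presents two further characterizations. Section 9 shows that every requirement is needed.

## 2. THE TRANSFERABLE BELIEF MODEL.

A **frame** is a finite non-empty set $\Omega$. A **basic belief assignment** (bba) is a function $m:2^\Omega\to[0,1]$ with sum 1. We allow $m(\emptyset)>0$. Sets of positive mass are called focal. We write $\mathcal M(\Omega)$ for the set of bbas, and $\delta_C$ for the bba with mass 1 on $C$. Thus $\delta_\Omega$ is the vacuous bba. Plausibility and commonality are

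$$pl(A)=\sum_{B\cap A\ne\emptyset}m(B),\qquad q(A)=\sum_{B\supseteq A}m(B).$$

Dempster's rules of **conditioning** and **combination** are

$$m_C(B)=\sum_{A\cap C=B}m(A),\qquad (m\oplus m')(C)=\sum_{A\cap B=C}m(A)m'(B).$$

A **specialization** of $m$ is a bba obtained by sharing each mass $m(A)$ among subsets of $A$. A specialization matrix does this in proportions that do not depend on $m$. The matrices of the maps $m\mapsto m\oplus m'$ are called **Dempsterian**.

For a map of frames $f:\Theta\to\Omega$, let $f^*m$ be the bba on $\Theta$ obtained by moving each mass $m(A)$ to $f^{-1}(A)$. When $f$ is onto, $\Theta$ is a **refinement** of $\Omega$ and $f^*m$ is the vacuous extension of $m$ (Shafer 1976). Relabellings are a special case.

We use probabilistic language for computation only. A **bit** is a random variable with values in $\{0,1\}$. For bits $(X_\omega)_{\omega\in\Omega}$, let $[X_\omega]$ be the law of the random set $\{\omega:X_\omega=1\}$. Every bba has this form, and $f^*[X_\omega]=[X_{f(\xi)}]_{\xi\in\Theta}$. For two independent families, $[X_\omega]\oplus[Y_\omega]=[X_\omega Y_\omega]$.

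## 3. REQUIREMENTS ON THE DYNAMIC OF BELIEF.

A **rule** is a family of maps $*:\mathcal M(\Omega)\times\mathcal M(\Omega)\to\mathcal M(\Omega)$, one for each frame. We consider four requirements.

**R1: Associativity.** $(m*m')*m''=m*(m'*m'')$.

**R2: Conditioning.** $m*\delta_C=\delta_C*m=m_C$ for all $C\subseteq\Omega$.

**R3: Refinement.** $f^*(m*m')=f^*m*f^*m'$ whenever $f$ is onto.

**R4: Continuity.** On a two-element frame, $m*m'$ is continuous in each argument separately.

**Theorem 1: Dempster's rule of combination.** The only rule satisfying R1–R4 is $\oplus$.

It is classical that $\oplus$ satisfies R1–R4. We have to prove uniqueness.

The closest results are those of Klawonn and Smets (1992), who assume a matrix, and Smets (1990). Besides commutativity, associativity, conditioning, symmetry and continuity, Smets assumes *autofunctionality*, which stipulates that certain input masses have no influence on a given output mass. Both results concern a fixed frame. Theorem 1 makes no such hypothesis on the form of the rule, and uses consistency between frames instead. Section 9 shows that autofunctionality cannot simply be deleted on a fixed frame.

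Dubois and Prade (1986) assume that each pair of focal sets passes to its intersection a function of their two masses. Wilson (1993) assumes a probability on pairs of underlying states that commutes with Bayesian conditioning of the sources. Pichon and Denœux (2010) work among rules based on the weights of the canonical decomposition. Further axiom systems are due to Klawonn and Schwecke (1992) and Hájek (1992).

Until the end of the proof of Theorem 1, $*$ satisfies R1–R4. So does the **mirror rule** $(m,m')\mapsto m'*m$. Each statement therefore has a mirror version.

## 4. THE INDEPENDENCE OF THE SOURCES.

By R1 and R2, $(m*m')_C=\delta_C*m*m'*\delta_C$. Hence

$$(m*m')_C=m_C*m'_C.\tag{1}$$

**Lemma 1:** $f^*(m*m')=f^*m*f^*m'$ for every map of frames $f$.

*Proof.* By R3 it suffices to treat an inclusion $i:C\to\Omega$. Choose $\pi:\Omega\to C$ equal to the identity on $C$. The bbas $m$ and $\pi^*i^*m$ have the same conditioning on $C$, and likewise for $m'$. By (1) and R3,

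$$i^*(m*m')=i^*(\pi^*i^*m*\pi^*i^*m')=i^*\pi^*(i^*m*i^*m')=i^*m*i^*m'.\qquad\text{QED}$$

Let $P$ and $Q$ be probability spaces. By Kolmogorov's extension theorem, there is a probability space $P\circ Q$ carrying a bit $X\circ Y$ for each bit $X$ on $P$ and each bit $Y$ on $Q$, such that

$$[X_\omega\circ Y_\omega]=[X_\omega]*[Y_\omega]\tag{2}$$

for all finite families. Lemma 1 is exactly the consistency condition needed.

Since $\delta_\Omega$ is neutral, the bits $X\circ1$ have the same joint laws as the bits $X$. We identify $X$ with $X\circ1$, and $Y$ with $1\circ Y$. This makes $P$ and $Q$ sub-$\sigma$-algebras of $P\circ Q$. Relations between bits are understood almost surely. By R1, the families $((X_\omega\circ Y_\omega)\circ Z_\omega)$ and $(X_\omega\circ(Y_\omega\circ Z_\omega))$ have the same law. Our aim is to prove that $X\circ Y=XY$.

Let $X$ and $Y$ have means $a$ and $b$. The mean of $X\circ Y$ depends only on $a$ and $b$, and we denote it by $a\circ b$. This operation on $[0,1]$ is associative, with neutral element 1 and absorbing element 0. For $0<a<1$, put

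$$u(a,b)=\Pr(X\circ Y=0\mid X=1),\qquad v(a,b)=\Pr(X\circ Y=1\mid X=0),$$

and $\theta=1-u-v$. Thus $|\theta|\le1$, $u(a,1)=v(a,1)=0$, and

$$a\circ b=a-a\,u(a,b)+(1-a)\,v(a,b).\tag{3}$$

By R4, applied to $[X,X]*[Y,1]$, the operation $\circ$ is separately continuous on $[0,1]^2$, and $u,v,\theta$ are separately continuous for $0<a<1$. We set $\theta(0,b)=\theta(1,b)=0$, and write $\theta'$ for the function $\theta$ of the mirror rule.

**Lemma 2:** $P$ and $Q$ are independent in $P\circ Q$, and

$$\mathbb E[X\circ Y\mid P]=a\circ b+\theta(a,b)(X-a),\qquad \mathbb E[X\circ Y\mid Q]=a\circ b+\theta'(b,a)(Y-b).$$

*Proof.* Replacing $P$ by $P\times[0,1]$ changes none of the laws (2), so we may take $P$ atomless. Let $A\le X$ be a bit on $P$ with mean $t$. The pair $(A,X\circ Y)$ has law $[A,X]*[1,Y]$, so $\mathbb E[A\cdot(X\circ Y)]$ depends on $A$ only through $t$. This function of $t\in[0,a]$ is additive and non-negative, hence linear. The same holds for $A\le1-X$.

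Therefore $\mathbb E[X\circ Y\mid P]=\mathbb E[X\circ Y\mid X]$, which is the first formula. The second is its mirror version. Taking $X=1$ gives $\mathbb E[Y\mid P]=b$ for every bit $Y$ on $Q$, which is independence. QED

The idea that invariance forces a product measure is known (Durante, Sarkoci and Sempi 2009, Bloch and Fritz 2026). It does not settle our problem, because $X\circ Y$ need not be a function of $X$ and $Y$. Examples 1 and 4 of section 9 satisfy Lemma 2.

**Lemma 3:**

(i) $\theta(a,b\circ c)=\theta(a,b)\,\theta(a\circ b,c)$.

(ii) Let $X,X'$ be bits on $P$ with means $a,a'$, and let $Y,Y'$ be independent bits on $Q$ with mean $b$. Then

$$\operatorname{Cov}(X\circ Y,X'\circ Y')=\theta(a,b)\,\theta(a',b)\operatorname{Cov}(X,X').$$

*Proof.* (i) We may assume $0<a<1$. Let $Z$ have mean $c$. By Lemma 2, the covariance of $X$ with $X\circ(Y\circ Z)$ is $\theta(a,b\circ c)\,a(1-a)$. By two applications of that lemma, its covariance with $(X\circ Y)\circ Z$ is $\theta(a\circ b,c)\,\theta(a,b)\,a(1-a)$. These are equal by R1.

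(ii) By Lemma 2, $(Y,Y')$ has the same law as $(Y\circ1,1\circ Y')$ on $Q\circ Q$. By R1, the pair $(X\circ Y,X'\circ Y')$ therefore has the law of $((X\circ Y)\circ1,(X'\circ1)\circ Y')$ on $(P\circ Q)\circ Q$. Conditioning on $P\circ Q$ shows that the covariance is $\theta(a',b)\operatorname{Cov}(X\circ Y,X')$. Now condition on $P$. QED

## 5. THE RULE ON A ONE-ELEMENT FRAME.

For jointly continuous operations the next lemma is classical (Mostert and Shields 1957). We give a proof that uses only separate continuity.

**Lemma 4:** If $x\le y$, then $x=y\circ c=c'\circ y$ for some $c,c'$. Moreover $a\circ b\le\min(a,b)$, and $\circ$ is non-decreasing in each argument.

*Proof.* The first claim is the intermediate value theorem.

Fix $a$, choose $b$ maximizing $h=a\circ b$, and suppose $h>a$. Write $a=c\circ h$ and put $h'=h\circ b$. Maximality gives $h'\le h$. As $c\circ h'=h\ne c\circ h$, we have $h'<h$.

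Let $x=\max(a,h')<h$, and write $x=h\circ d$. Since $a\le x$, we can also write $h=x\circ d'$. Since $h=c\circ h'$ and $h'\le x\le h$, the sets $[0,1]\circ h$ and $[0,1]\circ x$ are the same interval $I$.

The continuous map $y\mapsto y\circ d$ sends $I$ onto $I$ and fixes 0. It is injective because $y\circ d\circ d'=y$ on $I$, so it is strictly increasing. It sends $h$ to $x<h$, so $y\circ d=h$ for some $y>h$ in $I$. But then $y=h\circ d'=a\circ(b\circ d')\le h$, a contradiction.

Thus $a\circ b\le a$, and the mirror version gives $a\circ b\le b$. Monotonicity now follows from the first claim. QED

**Lemma 5:**

(i) If $\theta(a,b)\ne0$, then $\theta(a,b')\ne0$ for all $b'\ge b$.

(ii) For each compact $K\subset(0,1)$, there is $c\in(0,1)$ such that $\theta(a,c)\ne0$ for all $a\in K$.

(iii) There is $\beta\in(0,1)$ such that $\theta$ and $\theta'$ do not vanish on $[\beta,1)\times[\beta,1]$.

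*Proof.* (i) Write $b=b'\circ c$ and use Lemma 3(i).

(ii) The open sets $\{a\in(0,1):\theta(a,c)\ne0\}$ increase with $c$. They cover $(0,1)$ as $c\uparrow1$, since $\theta(a,1)=1$.

(iii) Suppose first that idempotents $e=e\circ e<1$ accumulate at 1. Choose one with $e>1/2$, $\theta(1/2,e)\ne0$ and $\theta'(1/2,e)\ne0$. For $0<a\le e$, Lemma 4 gives $a\circ e=a$, so Lemma 3(i) gives $\theta(a,e)=\theta(a,e)^2$. By continuity in $a$, $\theta(e,e)=1$. Likewise $\theta'(e,e)=1$. For $X,Y$ of mean $e$, this means $X\circ Y=X$ and $X\circ Y=Y$, which contradicts their independence.

So some interval $(e_0,1)$ contains no idempotent. Choose $\beta>\max(e_0,1/2)$ so close to 1 that $\frac12\circ\beta>0$. Then $\beta\circ\beta>0$.

Let $a,b\in[\beta,1)$, and choose $c$ by (ii) for $K=[a\circ b,a]$. Put $c_0=1$ and $c_{j+1}=c_j\circ c$. This sequence decreases to some $\ell<1$. Separate continuity gives successively $\ell\circ c=\ell$, $\ell\circ c_j=\ell$ and $\ell\circ\ell=\ell$. Hence $\ell\le e_0<b$.

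Let $N$ be the first index with $c_N\le b$. For $j<N$ we have $a\circ c_j\in K$, so

$$\theta(a,c_N)=\prod_{j<N}\theta(a\circ c_j,c)\ne0.$$

By (i), $\theta(a,b)\ne0$. The same $\beta$ works for the mirror rule, and the case $b=1$ is trivial. QED

## 6. NEARLY VACUOUS EVIDENCE.

We need an analogue for bits of Schoenberg's (1942) theorem on positive definite functions on spheres. Its proof uses the standard product noise operator (O'Donnell 2014, chapter 8).

Fix $b_0\in(0,1)$. Put $V=b_0(1-b_0)$ and $x_-=-\min(b_0,1-b_0)^2$. The joint law of two bits of mean $b_0$ is determined by their covariance, which ranges over $J=[x_-,V]\subseteq[-V,V]$.

**Lemma 6:** Let $\Phi$ map the bits of mean $b_0$ on $[0,1]$ into a real Hilbert space. Suppose that $\langle\Phi(Y),\Phi(Y')\rangle=k(\operatorname{Cov}(Y,Y'))$ with $k$ continuous on $J$. Then $k(x)=\sum_{l\ge0}k_lx^l$ on $J$, with all $k_l\ge0$.

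*Proof.* Take $r\ge2$ bits $Y^1,\dots,Y^r$ of mean $b_0$ whose pairwise covariances all equal $x_0<V$. Cut $[0,1]$ into $N$ equal intervals. For $z\in\{1,\dots,r\}^N$, let $Y_z$ be a rescaled copy of $Y^{z_i}$ on the $i$-th interval, for each $i$.

Let $z$ be uniform and let $-1/(r-1)<t<1$. Independently for each $i$, let $z'_i$ equal $z_i$ with probability $t+(1-t)/r$, and each other value with probability $(1-t)/r$. By the law of large numbers, as $N\to\infty$,

$$\operatorname{Cov}(Y_z,Y_{z'})\to s+t(V-s)\quad\text{in probability, where } s=x_0+(V-x_0)/r.$$

The transition $z_i\to z_i'$ fixes constants and multiplies functions of mean zero by $t$. Expanding $z\mapsto\Phi(Y_z)$ in a product orthonormal basis, we see that $\mathbb E\langle\Phi(Y_z),\Phi(Y_{z'})\rangle$ is a polynomial in $t$ with non-negative coefficients of sum $k(V)$. Pass to a subsequence along which every coefficient converges. Since $|t|<1$, the limit $k(s+t(V-s))$ is a power series in $t$ with non-negative coefficients.

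The choice $r=2$, $x_0=x_-$ shows that $k$ is analytic on $(x_-,V)$. The choice $x_0=0$ shows that all its derivatives are non-negative on $[V/r,V)$ for every $r$, and hence on $[0,V)$. By Taylor's formula, its coefficients $k_l$ at 0 satisfy $\sum k_lV^l\le k(V)$. The series thus converges uniformly on $[-V,V]$. It equals $k$ on $J$ by analyticity and continuity. QED

When $\theta(a,b)\ne0$, define

$$D(X,Y)=\frac{X\circ Y-\mathbb E[X\circ Y\mid X]}{\theta(a,b)}=\frac{X\circ Y-a\circ b}{\theta(a,b)}-(X-a).$$

Norms and inner products are those of $L^2$. If $X'$ has mean $a'$ and $Y,Y'$ both have mean $b$, Lemma 2 gives

$$\langle D(X,Y),D(X',Y')\rangle=\frac{\operatorname{Cov}(X\circ Y,X'\circ Y')}{\theta(a,b)\,\theta(a',b)}-\operatorname{Cov}(X,X').\tag{4}$$

Let $b_n=1-1/n$, with $n$ large enough that $b_n\ge b_0$. Let $Y_1,\dots,Y_n$ be bits of which exactly one, chosen uniformly, equals 0. They have mean $b_n$, variance $(n-1)/n^2$ and pairwise covariance $-1/n^2$. By Lemma 4, choose $d_n$ with $b_n\circ d_n=b_0$, and put $\tau_n=\theta(b_n,d_n)^2\le1$. Let $Y_0$ be a bit of mean $b_0$.

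**Lemma 7:** Suppose that $\theta(a,b_0)$ and $\theta(a',b_0)$ are non-zero. Let $\Phi$ be either $D(X,\cdot)$ or $D(X,\cdot)-D(X',\cdot)$, and put $L=\|\Phi(Y_0)\|^2$. There is $k_1\ge0$, independent of $n$, such that

$$k_1\tau_n\frac{n-1}{n^2}\le\|\Phi(Y_1)\|^2\le\frac{L}{nV},\tag{5}$$

$$\Big\|\sum_{j=1}^n\Phi(Y_j)\Big\|^2\le\frac{2\tau_n^2L}{nV^2}.\tag{6}$$

If $\Phi=D(X,\cdot)$ and $\theta'(b_0,a)\ne0$, then $k_1>0$.

*Proof.* By Lemma 5(i), $\Phi$ is defined on all bits of mean at least $b_0$. For $Y,Y'$ of mean $b_0$ on any space, (2), (4) and R4 show that $\langle\Phi(Y),\Phi(Y')\rangle$ is a continuous function $k$ of $\operatorname{Cov}(Y,Y')$. Lemma 3(ii) gives $k(0)=0$. By Lemma 6,

$$k(x)=\sum_{l\ge1}k_lx^l,\qquad k_l\ge0,\qquad k(V)=L.$$

Now let $Y,Y'$ have mean $b_n$, and let $Z,Z'$ be independent bits of mean $d_n$. By R1 and Lemma 3(ii), replacing $Y,Y'$ by $Y\circ Z,Y'\circ Z'$ multiplies the numerator in (4) by

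$$\theta(a\circ b_n,d_n)\,\theta(a'\circ b_n,d_n).$$

By Lemma 3(i), it multiplies the denominator by the same non-zero factor. The new bits have mean $b_0$ and, by Lemma 3(ii), covariance $\tau_n\operatorname{Cov}(Y,Y')$. Hence

$$\langle\Phi(Y),\Phi(Y')\rangle=k(\tau_n\operatorname{Cov}(Y,Y')).$$

Put $x_n=\tau_n(n-1)/n^2$, which lies in $[0,V]$ because it is the covariance of two bits of mean $b_0$. Then $\|\Phi(Y_1)\|^2=k(x_n)$ lies between $k_1x_n$ and $Lx_n/V$. This proves (5). The left side of (6) equals

$$n\Big(k(x_n)+(n-1)\,k\Big(\frac{-x_n}{n-1}\Big)\Big).$$

The linear terms cancel. What remains is at most $2n\sum_{l\ge2}k_lx_n^l\le2nL(x_n/V)^2$, which proves (6).

Finally, let $\Phi=D(X,\cdot)$ and $\gamma=\theta'(b_0,a)/\theta(a,b_0)$. For $Y$ of mean $b_0$, Lemma 2 gives $\mathbb E[\Phi(Y)\mid Q]=\gamma(Y-b_0)$. The inner products of the vectors $\Phi(Y)-\gamma(Y-b_0)$ are therefore given by $k(x)-\gamma^2x$. Lemma 6, applied to these vectors, yields $k_1\ge\gamma^2$. QED

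Fix a free ultrafilter on the positive integers, and write $\operatorname{Lim}$ for the limit of a bounded sequence along it.

**Lemma 8: Integer rates.** For each $a\in(0,1)$, the sequences $n\,u(a,b_n)$ and $n\,v(a,b_n)$ are bounded. There is an integer $\lambda\ge1$ such that, for all $a\in(0,1)$,

$$\operatorname{Lim}n\,u(a,b_n)=\lambda,\qquad\operatorname{Lim}n\,v(a,b_n)=0.$$

*Proof.* Fix $a$. By Lemma 5(ii), choose $b_0$ such that $\theta(\cdot,b_0)$ does not vanish near $a$. Write $u_n,v_n,\theta_n$ for the values at $(a,b_n)$. By continuity, $u_n,v_n\to0$ and $\theta_n\to1$.

*1) The rates are finite.* The definition of $D$ gives

$$\theta_n^2\|D(X,Y_1)\|^2=a\,u_n(1-u_n)+(1-a)\,v_n(1-v_n).\tag{7}$$

By (5), $nu_n$ and $nv_n$ are bounded. Call their limits along the ultrafilter $\lambda(a)$ and $\mu(a)$.

*2) They are integers.* Let $S=\sum_{j=1}^nX\circ Y_j$. Its conditional mean is $n-nu_n$ given $X=1$, and $nv_n$ given $X=0$. Moreover $S-\mathbb E[S\mid X]=\theta_n\sum_jD(X,Y_j)$.

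Put $\varphi(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$. This function is continuous, even and 1-periodic, and vanishes only at the integers. An integer-valued variable $T$ of mean $y$ has variance at least $\varphi(y)$, because $(T-\lfloor y\rfloor)(T-\lfloor y\rfloor-1)\ge0$. Therefore

$$\theta_n^2\Big\|\sum_jD(X,Y_j)\Big\|^2\ge a\,\varphi(nu_n)+(1-a)\,\varphi(nv_n).\tag{8}$$

By (6), the left side tends to 0. So $\lambda(a)$ and $\mu(a)$ are integers.

*3) They do not depend on $a$.* For $a'$ near $a$, let $X,X'$ be the indicators of $[0,a]$ and $[0,a']$ in $[0,1]$. Put $W=X\circ Y_1-X$ and $W'=X'\circ Y_1-X'$. We have

$$W=\theta_nD(X,Y_1)+v_n(1-X)-u_nX.$$

Hence $\|W-D(X,Y_1)\|=O(1/n)$, and similarly for $W'$. By (5),

$$\limsup_n\sqrt n\,\|W-W'\|\le V^{-1/2}\,\|D(X,Y_0)-D(X',Y_0)\|.$$

The right side tends to 0 as $a'\to a$. Indeed $\theta(\cdot,b_0)$ is continuous, and $\Pr(X\circ Y_0\ne X'\circ Y_0)\to0$ by R4.

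The negative and positive parts of $W$ have squared norms $au_n$ and $(1-a)v_n$. Taking either part does not increase $L^2$ distances. Thus $\sqrt{a\lambda(a)}$ and $\sqrt{(1-a)\mu(a)}$ are continuous in $a$. The integer-valued functions $\lambda$ and $\mu$ are then continuous on $(0,1)$, hence constant.

*4) $\mu=0$.* By (3) and Lemma 4, $(1-a)\mu\le a\lambda$ for every $a\in(0,1)$. Let $a\to0$.

*5) $\lambda\ne0$.* Take $a=b_0=\beta$, as in Lemma 5(iii). Then $k_1>0$ in Lemma 7. Also $\tau_n>0$, because $d_n\ge b_n\circ d_n=\beta$.

If $\lambda=0$, there are arbitrarily large $n$ with $nu_n,nv_n\le1/2$. For these $n$, (7) and (8) give

$$\Big\|\sum_jD(X,Y_j)\Big\|^2\ge\frac n2\,\|D(X,Y_1)\|^2.$$

By (5), (6) and $0<\tau_n\le1$, it follows that $k_1(n-1)\le4L/V^2$. This is false for large $n$. QED

## 7. DEMPSTER'S RULE FROM ORDER INDEPENDENCE.

We integrate the rates by an elementary argument on Dini derivatives.

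**Lemma 9:** Let $g$ be continuous on $[p,1]$. Suppose that for each $b\in(p,1)$ and each $\varepsilon>0$ there is $b'\in[p,b)$ with $g(b')\le g(b)+\varepsilon(b-b')$. Then $g(p)\le g(1)$.

*Proof.* Let $p<y<1$. By the hypothesis, the leftmost minimizer of $g(x)+\varepsilon x$ on $[p,y]$ is $p$. So $g(p)+\varepsilon p\le g(y)+\varepsilon y$. Let $\varepsilon\to0$ and $y\to1$. QED

*Proof of Theorem 1.* By (3) and Lemma 8,

$$\operatorname{Lim}n\,(x-x\circ b_n)=\lambda x>0\qquad\text{for all }x\in(0,1).\tag{9}$$

Fix $a,p\in(0,1)$ with $a\circ p>0$. For $b\in(p,1)$, put $x=a\circ b\in(0,1)$ and $b'_n=b\circ b_n$. Then $b'_n\to b$ and $a\circ b'_n=x\circ b_n$. By (9), a continuous function $g$ satisfies the hypothesis of Lemma 9 if, for each such $b$,

$$g(b'_n)-g(b)\le\eta_n\quad\text{for some sequence with }\operatorname{Lim}n\eta_n=0.$$

First take $g(b)=\Pr(X=0,\ X\circ Y=1)=(1-a)v(a,b)$. With $Z$ of mean $b_n$, R1 gives

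$$g(b'_n)=\Pr(X=0,\ (X\circ Y)\circ Z=1)\le g(b)+v(x,b_n).$$

By Lemmas 8 and 9, $g(p)\le g(1)=0$. Hence $v(a,p)=0$.

Next take $g(b)=(a\circ b)/b$. Then

$$g(b'_n)-g(b)=\frac{x\,(b-b\circ b_n)-b\,(x-x\circ b_n)}{b\,b'_n}.$$

By (9), $n$ times the numerator has limit $x\lambda b-b\lambda x=0$ along the ultrafilter. Lemma 9 applies to both $g$ and $-g$, so $a\circ p=ap$.

For fixed $a\in(0,1)$, the continuous function $p\mapsto(a\circ p)/p$ on $(0,1]$ therefore takes no values other than $0$ and $a$. It equals $a$ at $p=1$, hence everywhere. So $a\circ b=ab$ and $X\circ Y\le X$ for all $a,b\in(0,1)$. Both statements are immediate when $a$ or $b$ is 0 or 1.

The mirror version gives $X\circ Y\le Y$, so $X\circ Y\le XY$. By Lemma 2, $XY$ has mean $ab$, as does $X\circ Y$. Hence $X\circ Y=XY$. Finally, by (2) and the independence of $P$ and $Q$,

$$[X_\omega]*[Y_\omega]=[X_\omega Y_\omega]=[X_\omega]\oplus[Y_\omega].\qquad\text{QED}$$

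We now return to the setting of Klawonn and Smets, in which a piece of evidence is an operator on beliefs. We need not even assume that it is summarized by a bba.

**Theorem 2: Commuting updates are Dempsterian matrices.** For each frame $\Omega$, let $\mathcal U(\Omega)$ be a set of maps from $\mathcal M(\Omega)$ to itself, continuous when $|\Omega|=2$. Suppose that:

1. the maps in $\mathcal U(\Omega)$ commute, and include all conditionings;
2. every bba equals $U(\delta_\Omega)$ for some $U\in\mathcal U(\Omega)$;
3. for each onto map $f:\Theta\to\Omega$ and each $U\in\mathcal U(\Omega)$, some $U'\in\mathcal U(\Theta)$ satisfies $U'f^*=f^*U$.

Then $U(m)=m\oplus U(\delta_\Omega)$ for all $U\in\mathcal U(\Omega)$ and all $m$. Thus $\mathcal U(\Omega)$ is exactly the set of Dempsterian specialization matrices.

*Proof.* Given $m$, choose $T\in\mathcal U(\Omega)$ with $m=T(\delta_\Omega)$. Then $U(m)=T(U(\delta_\Omega))$, so $U$ is determined by $U(\delta_\Omega)$. Let $U_m$ be the unique member with $U_m(\delta_\Omega)=m$, and define $m*m'=U_{m'}(m)$.

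By condition 1, this rule is commutative and associative and satisfies R2. Continuity and commutativity give R4. In condition 3 with $U=U_{m'}$, we have $U'(\delta_\Theta)=U'(f^*\delta_\Omega)=f^*m'$. So $U'=U_{f^*m'}$, which gives R3. Apply Theorem 1. QED

**Note:** Complementing all focal sets gives the dual of Theorem 1. If R2 is replaced by the transfer of each $m(A)$ to $A\cup C$, the only solution is the disjunctive rule.

## 8. TWO OTHER CHARACTERIZATIONS.

Without associativity or continuity, Dempster's rule is still singled out by minimal commitment. This is a nonlinear counterpart of Theorem 4 of Klawonn and Smets (1992).

**Theorem 3: Minimal commitment.** Let $*$ satisfy R3 and (1), with $\delta_\Omega$ neutral. Suppose that the plausibility function of $m*m'$ never exceeds that of $m$ or that of $m'$. Then $m*m'$ is a specialization of $m\oplus m'$.

*Proof.* Lemmas 1 and 2 use only R3, (1) and neutrality. Under $[X,X]*[Y,1]$, the plausibility of the whole frame is $\Pr(X\circ Y=1\text{ or }X=1)$. It is at most $\Pr(X=1)$, so $X\circ Y\le X$. Likewise $X\circ Y\le Y$. By (2) and Lemma 2, a random set of law $m*m'$ is therefore contained in one of law $m\oplus m'$. QED

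The normalized rule is much easier to characterize, because normalization erases the mass on the empty set. For $m\ne\delta_\emptyset$, let $\nu(m)$ be obtained by deleting that mass and rescaling. Call $m,m'$ **compatible on $C$** if $(m\oplus m')_C\ne\delta_\emptyset$.

**Theorem 4: The normalized rule.** On each frame $\Omega$, let $*$ assign a normalized bba to each pair of normalized bbas compatible on $\Omega$. Suppose that $\delta_\Omega$ is neutral and that R3 holds. Suppose also that, for $m,m'$ compatible on $C$, the bba $\nu((m*m')_C)$ is defined and equals $\nu(m_C)*\nu(m'_C)$. Then $m*m'=\nu(m\oplus m')$.

*Proof.* The proof of Lemma 1, with normalization inserted, gives

$$\nu(f^*(m*m'))=\nu(f^*m)*\nu(f^*m')\tag{10}$$

whenever $m,m'$ are compatible on the image of $f$.

Let $\mathcal A$ and $\mathcal B$ be the collections of focal sets of $m$ and $m'$. Consider the frame of all pairs $(I,J)$ with $I\subseteq\mathcal A$ and $J\subseteq\mathcal B$. Let $\tilde m$ give mass $m(A)$ to $\{(I,J):A\in I\}$, and let $\tilde m'$ give mass $m'(B)$ to $\{(I,J):B\in J\}$. Let $G$ be a random set of law $\tilde m*\tilde m'$.

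On the row with fixed $J\ne\emptyset$, the normalized restriction of $\tilde m'$ is vacuous. By (10), the trace of $G$ on this row, given that it is non-empty, is $\{(I,J):A\in I\}$ with probability $m(A)$. The symmetric statement holds on each column $I\ne\emptyset$. Also $(\emptyset,\emptyset)\notin G$, since conditioning this point away changes neither input.

So $G$ contains only pairs of non-empty collections, and is closed upwards. In particular it contains $(\mathcal A,\mathcal B)$. Its traces on the row $J=\mathcal B$ and the column $I=\mathcal A$ determine focal sets $A$ and $B$, and upward closure gives

$$G\subseteq G_{AB}=\{(I,J):A\in I,\ B\in J\}.$$

Each row with $B\in J$ has a non-empty trace, and this trace must be the one given by $A$. Hence $G=G_{AB}$.

Let $p_{AB}=\Pr(G=G_{AB})$. The column $I=\mathcal A$ gives $\sum_Ap_{AB}=m'(B)$. The row $J=\{B\}$ then gives $p_{AB}=m(A)m'(B)$. Finally, apply (10) to $\tilde m,\tilde m'$ and the map

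$$f(\omega)=(\{A\in\mathcal A:\omega\in A\},\{B\in\mathcal B:\omega\in B\}).$$

It satisfies $f^*\tilde m=m$, $f^*\tilde m'=m'$ and $f^{-1}(G_{AB})=A\cap B$. QED

## 9. EVERY REQUIREMENT IS NEEDED.

Each of the following rules is commutative and differs from $\oplus$. We write $q,q'$ for the commonality functions of $m,m'$.

1) **Without associativity.** Put $\eta=(1-\sum_Am(A)^2)(1-\sum_Am'(A)^2)$ and

$$m*m'=(1-\eta)(m\oplus m')+\eta\,\delta_\emptyset.$$

The coefficient $\eta$ is continuous and unchanged by refinement, and it vanishes if an input is some $\delta_C$. So R2, R3 and R4 hold.

2) **Without conditioning.** The disjunctive rule satisfies R1, R3 and R4.

3) **Without refinement.** Put $x_\omega=1-q(\{\omega\})$ and $y_\omega=1-q'(\{\omega\})$. Give $m*m'$ the commonality function

$$A\mapsto q(A)\,q'(A)\prod_{\omega\in A}(1+x_\omega y_\omega)^{-1}.$$

This is a bba, obtained from $m\oplus m'$ by deleting elements independently. With a third input, either bracketing gives the factors $(1+x_\omega y_\omega+x_\omega z_\omega+y_\omega z_\omega)^{-1}$, so R1 holds. R2 and R4 are clear. The rule is also invariant under relabelling, and it specializes both inputs.

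4) **Without continuity.** Condition $m\oplus m'$ on the set of those $\omega$ for which $q(\{\omega\})=1$ or $q'(\{\omega\})=1$. R2 and R3 are clear. For three inputs, either bracketing conditions their Dempster combination on the elements that have commonality 1 in at least two of them. So R1 holds.

5) **With frames of bounded size.** Fix $N\ge2$. On frames with fewer than $N$ elements, use $\oplus$. For $|\Omega|=N$, put $\epsilon(A)=(-1)^{|A|}$, $s(m)=\prod_{A\subseteq\Omega}m(A)$ and $h(m)=m+s(m)\epsilon$.

With $K=2^N$, the derivative of $s$ in direction $\epsilon$ has absolute value at most $K/(K-1)^{K-1}<1$. Also $s=0$ on the boundary of $\mathcal M(\Omega)$. So $h$ maps each chord parallel to $\epsilon$ increasingly onto itself, and is a homeomorphism fixing the boundary. Define

$$m*m'=h^{-1}(h(m)\oplus h(m')).$$

This rule is associative and continuous. R2 holds because $h$ fixes every $\delta_C$, and for $C\ne\Omega$ the bba $h(m)_C=m_C$ lies on the boundary. R3 holds because $h$ commutes with relabelling, and vacuous extensions from smaller frames lie on the boundary.

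Let $m$ be uniform on the sets containing a given $\omega$, and let $m'=\frac12(\delta_\Omega+\delta_{\Omega\setminus\{\omega\}})$. Then $h$ fixes $m$ and $m'$ but moves the uniform bba $m\oplus m'$. So $m*m'\ne m\oplus m'$, although R1–R4 hold on all frames with at most $N$ elements.

## 10. CONCLUSIONS.

Dempster's rule of combination follows from these assumptions:

1. the way in which pieces of evidence are grouped does not matter;
2. certain evidence acts by conditioning;
3. distinctions that no source makes do not matter;
4. on a two-element frame, the result varies continuously with each input.

The transfer of mass to intersections and the multiplication of masses are both consequences. In particular, the specialization matrices postulated in the TBM can be derived. Any other continuous rule that extends conditioning, linear or not, must depend either on the grouping of the evidence or on how finely the frame is described.
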